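\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,natbib}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\br}[1]{\langle #1\rangle}
\allowdisplaybreaks[1]

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Identification and minimax testing of equal division\\ in the adder model with unknown growth and division rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a cell population that follows the `adder' model and is observed through an i.i.d.\ sample of sizes and size increments drawn from its stationary distribution. The growth rate, the division rate and the division kernel are all unknown. We prove that the stationary distribution determines the growth rate (up to the unit of time), the division rate, and whether cells divide equally. It determines the whole kernel among kernels that do not depend on the size of the mother. We then assume that the growth rate and the survival function of the increment are $\beta$-H\"older with $\beta>1$, that division ratios stay away from $0$ and $1$, and that some tail conditions and a one-sided regularity condition on the birth sizes hold. We estimate the growth rate, and test equal division, at the rate $n^{-\beta/(2\beta+1)+o(1)}$. The exponent is minimax optimal when the kernel is allowed to depend on size. Ignorance of the two rates thus turns a parametric testing problem into a nonparametric one.
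\end{abstract}

\noindent AMS2020: 62G10, 62G05, 35R30, 92D25.

\section{Introduction}

How a cell grows, what triggers its division, and whether its daughters are alike are three basic questions about the cell cycle. They are usually studied by filming cells over many generations \citep{Stewart05,Taheri15}. We ask whether they can be answered from one snapshot of the population, in which no division is seen.

In the `adder' model \citep{Hall91,Taheri15}, a cell has a size $x$ and an increment $a$, the size gained since birth. It grows at speed $g(x)$ and divides at rate $g(x)B(a)$ into cells of sizes $\theta x$ and $(1-\theta)x$, where $\theta$ has a symmetric law $\kappa$. The stationary density solves
\begin{align}
&\lambda N(a,x)+\partial_x\big(g(x)N(a,x)\big)+\partial_a\big(g(x)N(a,x)\big)+g(x)B(a)N(a,x)=0,\label{eq:pde}\\
&g(x)N(0,x)=2\int_0^1\int_0^\infty g(x/\theta)B(a)N(a,x/\theta)\,da\,\frac{\kappa(d\theta)}{\theta},\label{eq:pde-bc}
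\end{align}
where $\lambda>0$ is the Malthusian parameter. \citet{Hoang25} test $H_0:\kappa=\delta_{1/2}$ from a sample of $N$. They take $g$ and $B$ as known, show that $\kappa\mapsto N$ is injective, and apply the procedure of \citet{FL06} to $N$. On biological data they have to fit $g$ and $B$ under $H_0$, and they warn that a misspecified model can change the verdict. This raises the question of whether asymmetric division can be imitated by a change in the two rates.

Our aim is to answer this question with $g$ and $B$ both nonparametric. We also let the kernel depend on the size of the mother. The departure from $H_0$ is measured by the mean squared difference $V$ between the sizes of two newborn sisters. There are three main results.
\begin{enumerate}
\item Exact imitation is impossible. For continuous rates, and under a moment condition, $N$ determines $g/\lambda$ on the range of observed sizes, $B$ and $V$. Among size-independent kernels it also determines $\kappa$ (Theorem~\ref{th:id}).
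\item Over the class of $\beta$-smooth models defined by (A1)--(A4) below, $g/\lambda$ and $V$ can be estimated at the rate $n^{-\beta/(2\beta+1)+o(1)}$, and $B$ at the rate $n^{-(\beta-1)/(2\beta+1)+o(1)}$. This gives a test of $H_0$ that is valid uniformly over the class (Theorem~\ref{th:upper}).
\item Approximate imitation is possible, and none of these exponents can be improved over that class (Theorem~\ref{th:lower}). The least favourable alternative has a size-dependent kernel. With known rates, $V$ would be estimable at the rate $n^{-1/2}$.
\end{enumerate}

Most of the literature on stationary profiles recovers one function when the others are given. See \citet{DHRR12} and \citet{Bourgeron14} for a size-dependent division rate, \citet{DOR20} for the division rate of the adder model, and \citet{Hoang22} for the kernel. For pure fragmentation, \citet{DET18} identify the kernel together with a power-law rate. These works observe sizes only, whereas we use the two-dimensional sampling scheme of \citet{Hoang25}. The classical method of \citet{CR62} gives the growth rate, but needs the size distributions of newborn and dividing cells in addition to that of the population. \citet{VMR26} discriminate between growth and division models using lineage data. We know of no earlier result that recovers the three coefficients nonparametrically from one snapshot.

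We borrow two ideas from other parts of statistics. First, $\log N$ is a sum of functions of $a$, $x$ and $x-a$. This is the structure of age--period--cohort models, whose components are identified only up to a linear trend \citep{Holford83,Mammen21}. Our main observation is that conservation of number and of mass at division always removes this ambiguity. Secondly, we eliminate nuisance functions by exchanging coordinates within pairs of observations, as in the pairwise pseudo-likelihood of \citet{LQ00}.

Section~\ref{sec:model} presents the model and Section~\ref{sec:id} proves injectivity. The estimators and the test are studied in Section~\ref{sec:upper}, and their optimality in Section~\ref{sec:lower}. Two auxiliary lemmas are proved in the Appendix.

\section{Stationary populations in the adder model}\label{sec:model}

\subsection{The stationary density}

Equations \eqref{eq:pde}--\eqref{eq:pde-bc} involve $g$ and $\lambda$ only through $g/\lambda$, so we choose the unit of time in which $\lambda=1$. Let $g:(0,\infty)\to(0,\infty)$ and $B:[0,\infty)\to[0,\infty)$ be continuous, with $\int_0^\infty B=\infty$. Put
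\[
\Psi(a)=e^{-\int_0^aB},\qquad f=B\Psi,\qquad w(x)=e^{-\int_1^x dy/g(y)},\qquad v=w/g=-w'.
\]
Let $s=x-a$ be the size at birth and $b(s)=g(s)N(0,s)$ the flux of births. Solving \eqref{eq:pde} along characteristics, as in \citet{GM19} and \citet{DOR20}, gives
\begin{equation}\label{eq:p}
p(s,a):=N(a,s+a)=u(s)\Psi(a)v(s+a),\qquad u=b/w.
\end{equation}
The flux of divisions is $d=w\cdot(u\star f)$, where $\star$ denotes convolution on $\R_+$. Let $(\kappa_x)_{x>0}$ be a measurable family of probability measures on $(0,1)$, symmetric about $1/2$. The boundary condition reads
\begin{equation}\label{eq:bc}
\int F(s)b(s)\,ds=2\iint F(\theta x)\,\kappa_x(d\theta)\,d(x)\,dx\qquad\text{for all }F\ge0,
\end{equation}
which is \eqref{eq:pde-bc} when $\kappa_x=\kappa$.

A \emph{stationary model} is a quadruple $(g,B,(\kappa_x),b)$, with $b\geq 0$, such that \eqref{eq:bc} holds, $p$ is a probability density, and
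\[
\int(1+s^2)b(s)\,ds+\E\big[X^2+(1+X)g(X)\big]<\infty .
\]
Here $(S,A)$ has density $p$ and $X=S+A$. We observe $n$ independent copies $(S_i,A_i)$ of $(S,A)$. From now on $N$ denotes the density of $X$, and we write
\[
U=u\star\Psi,\qquad N=vU,\qquad \nu=p(\cdot,0)=vu=b/g.
\]
The asymmetry of the model is
\[
V=\iint\big(\theta x-(1-\theta)x\big)^2\kappa_x(d\theta)\,d(x)\,dx .
\]
It vanishes exactly when almost every division is equal, so the null hypothesis is $H_0:V=0$. If $\kappa_x=\kappa$, then $V=4\operatorname{Var}(\theta)\int x^2d(x)\,dx$.

\subsection{Conservation laws}

\begin{lemma}\label{lem:cons}
Every stationary model satisfies $\int d=1$ and
\begin{equation}\label{eq:cons}
\int g\nu=2,\qquad \E[g(X)]=\E[X],\qquad V=\int s^2g(s)\nu(s)\,ds+\E\big[X^2-2Xg(X)\big].
\end{equation}
\end{lemma}

\begin{proof}
Let $F(x)$ be $1$, $x$ or $x^2$. We have $(Fw)'=(gF'-F)v$ and $\Psi(a)=\int_a^\infty f$. By Fubini's theorem,
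\[
\E[(gF'-F)(X)]=\iint u(s)\Psi(a)(Fw)'(s+a)\,da\,ds=\int Fd-\int Fb .
\]
By \eqref{eq:bc} and symmetry, $\int b=2\int d$, $\int sb=\int xd$ and $V=2\int s^2b-\int x^2d$. The claims follow.
\end{proof}

The density of $S$ is $bZ$, where $Z(s)=w(s)^{-1}\int\Psi(a)v(s+a)\,da\le1$. Hence
\begin{equation}\label{eq:oracle}
V=\E\big[S^2/Z(S)+X^2-2Xg(X)\big].
\end{equation}
When $g$ and $B$ are known, so is $Z$, and $V$ is the mean of an observed variable.

\section{Injectivity with unknown rates}\label{sec:id}

\subsection{The adder model}

Let $s_*$ be the essential infimum of $S$. Then $N>0$ exactly on $(s_*,\infty)$.

\begin{theorem}\label{th:id}
If two stationary models have the same density $p$, then $g_1=g_2$ on $(s_*,\infty)$ and $B_1=B_2$. Moreover $b_1=b_2$, $d_1=d_2$ and $V_1=V_2$. If neither kernel depends on size, then $\kappa_1=\kappa_2$.
\end{theorem}

\begin{proof}
Put $\psi=\log(v_2/v_1)$ and $\ell=\log(\Psi_2/\Psi_1)$. For almost every $s$, continuity gives $p_1(s,a)=p_2(s,a)$ for all $a\ge0$. Thus $\nu_1=\nu_2=:\nu$, and for $s$ in a set $\mathcal S$ of full measure in $\{\nu>0\}$,
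\[
\psi(s+a)-\psi(s)=-\ell(a)\qquad\text{for all }a\ge0 .
\]
If $s$ and $s+t$ belong to $\mathcal S$ and $t\geq 0$, then $\ell(t+a)=\ell(t)+\ell(a)$. By Steinhaus' theorem, $\mathcal S-\mathcal S$ contains a neighbourhood of $0$. Since $\ell$ is continuous, $\ell(a)=ca$ for some $c$. Therefore $\psi(x)=c_0-cx$ on $(s_*,\infty)$. Exchanging the models if necessary, we assume $c\ge0$.

On $(s_*,\infty)$ consider
\[
\Delta=v_1(g_2-g_1)=w_2e^{cx-c_0}-w_1,\qquad\text{so that}\qquad\Delta'=c\,v_1g_2 .
\]
The first two identities in \eqref{eq:cons}, applied to both models, give
\[
\int\Delta(s)u_1(s)\,ds=0,\qquad \int\Psi_1(a)\Big(\int\Delta(s+a)u_1(s)\,ds\Big)da=0,
\]
with absolutely convergent integrals. Suppose $c>0$. Then $\Delta$ is strictly increasing, so by the first equality the inner integral in the second is positive for almost every $a>0$. This is a contradiction. Hence $c=0$ and $B_1=B_2$. The function $\Delta$ is then constant, and it vanishes by the first equality. So $g_1=g_2$ on $(s_*,\infty)$.

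It follows that $b=g\nu$, $d$ and $V$ agree. For a size-independent kernel, \eqref{eq:bc} gives $\int s^zb=2\int\theta^z\kappa(d\theta)\int x^zd$ for $z\in[0,2]$. This determines the Mellin transform of $\kappa$ on an interval, hence $\kappa$.
\end{proof}

\subsection{An unknown rule of size control}

The adder rule itself need not be known in advance. Following \citet{Amir14}, let a cell born with size $s$ aim at a size $\Gamma(s)$, up to an independent error. That is, replace $B(a)$ by $B(x-\Gamma(s))$, and $\Psi(a)$ by $\exp(-\int_s^{s+a}B(y-\Gamma(s))\,dy)$. The adder is $\Gamma(s)=s$, and a constant $\Gamma$ is a `sizer'. Lemma~\ref{lem:cons} holds with the same proof.

\begin{proposition}\label{prop:control}
Consider the stationary models of this form that satisfy the following conditions: $b>0$ on $(0,\infty)$; $g$ grows at most polynomially at infinity; $\Gamma$ is $C^1$ and $\Gamma'$ never vanishes; $B\in C^1(\R)$, and $B'$ is not of the form $c_1e^{c_2a}$, $c_1,c_2\in\R$, on any half-line $[a_0,\infty)$. Among these models, $p$ determines $g$, $\Gamma'$, $V$ and the function $B(x-\Gamma(s))$ on $\{x>s\}$.
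\end{proposition}

\begin{proof}
If $p_1=p_2$, then $\psi=\log(v_2/v_1)$ satisfies $\psi'(x)=B_2(x-\Gamma_2(s))-B_1(x-\Gamma_1(s))$ for all $x>s>0$. Differentiating in $s$,
\[
\Gamma_2'(s)B_2'(x-\Gamma_2(s))=\Gamma_1'(s)B_1'(x-\Gamma_1(s)).
\]
Suppose that $\Gamma_1-\Gamma_2$ is not constant. Then the translates $B_2'(\cdot+t)$, for $t$ in some interval, are all nonzero multiples of $B_1'$ on a common half-line. By Cauchy's equation, $B_2'$ has the excluded form. Hence $\Gamma_1'=\Gamma_2'$, and the display gives $\psi''=0$.

Write $\psi=c_0-cx$, with $c\geq0$ without loss of generality. The function $v_2(g_2-g_1)=w_2-w_1e^{c_0-cx}$ has derivative $cw_1e^{c_0-cx}$. If $c>0$, it is strictly increasing, and it takes a positive value because $\int(g_2-g_1)\nu=0$. Then $w_2$ is bounded below, so $e^{cx}/g_2=e^{c_0}v_1/w_2$ is integrable at infinity. This contradicts polynomial growth. Hence $c=0$, and we conclude as in Theorem~\ref{th:id}.
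\end{proof}

\section{Estimation and testing procedures}\label{sec:upper}

\subsection{Assumptions}

We return to the adder model. Let $\beta>1$, $L\ge2$ and $I_R=[1/R,R]$. We denote by $\cM(\beta,L)$ the set of stationary models that satisfy the following conditions for every $R\ge2$.
\begin{itemize}
\item[(A1)] $g(x)\ge x/L$ on $(0,1]$, $|\log g|\le L\log R$ on $I_R$, and $\|\log g\|_{C^\beta(I_R)}\le R^L$.
\item[(A2)] $B\ge1/L$ on $[L,\infty)$, and $\|B\|_{C^{\beta-1}([0,R])}\le R^L$.
\item[(A3)] Every $\kappa_x$ is supported in $[1/L,1-1/L]$.
\item[(A4)] $b(s+t)\ge R^{-L}b(s)$ for $s\in I_R$ and $0\le t\le R^{-L}$.
\end{itemize}

If $\kappa_x=\kappa$ and $B$ is nondecreasing, then (A4) follows from (A1)--(A3) after increasing $L$. Indeed, $d=w\cdot(u\star f)$ gives $d(x+t)\ge d(x)/2$ for $x\in I_R$ and $0\le t\le R^{-C}$, and $b(s)=2\int d(s/\theta)\theta^{-1}\kappa(d\theta)$. So for $L$ large the class contains any stationary model with $g(x)=rx^\gamma$, $0\le\gamma\le1$, with $B(a)=r'a^\eta$, $\eta\in\{0,1,\dots\}\cup[\beta-1,\infty)$, and with $\kappa$ compactly supported in $(0,1)$.

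\begin{lemma}\label{lem:tails}
There are constants $y_0\ge1$ and $c,C>0$, depending only on $L$, such that under {\rm(A1)--(A3)}:
\begin{itemize}
\item[(i)] $\int_0^y(U+u)\le CU(y)$ for $y\le y_0$, and $\int_y^\infty(U+u)\le CU(y)$ for $y\ge y_0$;
\item[(ii)] $\int_0^yb\le Ce^{-c\log^2y}$ for $y\le1$, and $\int_y^\infty(U+u)\le Ce^{-cy}$ for $y\ge y_0$.
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app:tails}. By (ii), the variable in \eqref{eq:oracle} has bounded variance over $\cM(\beta,L)$. With known rates, $V$ is therefore estimable at the rate $n^{-1/2}$.

\subsection{The procedure}

Set
\[
h=n^{-1/(2\beta+1)},\qquad\eps=h^\beta=(nh)^{-1/2},\qquad R=e^{(\log n)^{2/3}},\qquad\tau=e^{-(\log n)^{3/4}},\qquad I=I_R .
\]
Let $K$ be smooth and supported in $(0,1)$, with $\int K=1$ and $\int a^jK(a)\,da=0$ for $1\le j<\beta$. With $K_h=K(\cdot/h)/h$, put
\[
\hat\nu(F)=\frac1n\sum_{i=1}^n(F\ind_I)(S_i)K_h(A_i),\qquad \hat N(F)=\frac1n\sum_{i=1}^n(F\ind_I)(X_i).
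\]
Let $\cG$ be the set of functions satisfying (A1). Let $\cG_n\subset\cG$ be a minimal $\eps$-net for the distance $\sup_{I_{4R}}|\log(g_1/g_2)|$. For $\tilde g\in\cG$ write $\varphi_{\tilde g}(x)=-\int_1^xdy/\tilde g(y)-\log\tilde g(x)$, so that $\varphi_g=\log v$. For two independent observations $(S,A)$ and $(S',A')$, define
\begin{gather*}
\xi_{\tilde g}=\varphi_{\tilde g}(S+A)+\varphi_{\tilde g}(S'+A')-\varphi_{\tilde g}(S+A')-\varphi_{\tilde g}(S'+A),\\
\Omega=\{S,S'\in I_{2R},\ A,A'\le2R,\ |A-A'|\le\tau\}.
\end{gather*}
Let $\ell_n(\tilde g)$ be the average of $\ind_\Omega e^{-\xi_{\tilde g}/2}$ over $\lfloor n/2\rfloor$ disjoint pairs of observations. We penalize this contrast by the two conservation laws:
\[
\hat g\in\mathop{\rm argmin}_{\tilde g\in\cG_n}\Big\{\ell_n(\tilde g)+\big(\hat\nu(\tilde g)-2\big)^2+\hat N(\tilde g-x)^2\Big\}.
\]
With $J=[1/R,R/2]$, we then set
\[
\hat V=\hat\nu(s^2\hat g)+\hat N(x^2-2x\hat g),\qquad
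\hat B(a)=\frac{\sum_i\ind_J(S_i)\big(\varphi_{\hat g}'(X_i)K_h(A_i-a)+K_h'(A_i-a)\big)}{\sum_i\ind_J(S_i)K_h(A_i-a)} .
\]

\begin{theorem}\label{th:upper}
Let $\beta>1$, $L\ge2$ and $\zeta,a_1>0$. There is $n_0$ such that, for $n\ge n_0$ and every model in $\cM(\beta,L)$, with probability at least $1-1/n$,
\[
\int|\hat g\ind_I-g|\,N+|\hat V-V|\le n^{-\frac{\beta}{2\beta+1}+\zeta},\qquad \sup_{[0,a_1]}|\hat B-B|\le n^{-\frac{\beta-1}{2\beta+1}+\zeta}.
\]
In particular, the test that rejects $H_0$ when $\hat V>n^{-\beta/(2\beta+1)+\zeta}$ has level at most $1/n$ over $\cM(\beta,L)$. Its power is at least $1-1/n$ at every model of the class with $V>2n^{-\beta/(2\beta+1)+\zeta}$.
\end{theorem}

In the rest of this section $n$ is large. We write $x\lesssim y$ if $x\le n^{o(1)}y$, uniformly over the model and over $\tilde g\in\cG$. Thus $R^C\lesssim1$ and $\tau^{-C}\lesssim1$, while $R^C\tau\to0$. A quantity is \emph{negligible} if it is $O(n^{-k})$ for every $k$. By Lemma~\ref{lem:tails}(ii), the integrals of $u$, $U$, $b$ and $N$ outside $I$, against any fixed power of $x+1/x$, are negligible.

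\subsection{Stability}

Fix $\tilde g\in\cG$ and put
\[
\delta=\tilde g-g,\qquad\psi=\varphi_{\tilde g}-\varphi_g,\qquad\cD=\E\big[\ind_\Omega(\xi_{\tilde g}-\xi_g)^2\big],\qquad\Lambda=N+\nu .
\]
The next two lemmas are quantitative forms of the two steps in the proof of Theorem~\ref{th:id}.

\begin{lemma}\label{lem:affine}
There are $c_0,c$ with $|c_0|+|c|\lesssim1$ such that $e(x)=\psi(x)-c_0+cx$ satisfies $\int_I|e|\Lambda\lesssim\sqrt\cD+\eps$.
\end{lemma}

\begin{proof}
By (A1), (A2) and (A4), for $s\in I$, $a\le R$ and $t,t'\in[0,\tau]$,
\begin{equation}\label{eq:harnack}
\tfrac12p(s,a)\le p(s,a+t)\le2p(s,a),\qquad p(s,a)\lesssim p(s+t',a+t).
\end{equation}
Put
\[
D(x,t,t')=\psi(x+t+t')-\psi(x+t)-\psi(x+t')+\psi(x),\qquad\Theta(x)^2=\int_0^\tau\!\!\int_0^\tau D(x,t,t')^2\,dt\,dt' .
\]
Note that $\Theta\lesssim1$ on $I$. In $\cD$, keep only the pairs of the form $(s,a)$, $(s+t',a+t)$. Then \eqref{eq:harnack} gives
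\[
\int_I\Theta^2\omega\lesssim\cD,\qquad\text{where }\omega(x)=\int_{1/R}^xp(s,x-s)^2\,ds .
\]
We deduce that
\begin{equation}\label{eq:theta}
\int_I\Theta\Lambda\lesssim\sqrt\cD+\eps .
\end{equation}
For the weight $N$, use $N(x)\le(R\omega(x))^{1/2}+\int_0^{1/R}p(s,x-s)\,ds$ and the Cauchy--Schwarz inequality; the last term has a negligible integral. For the weight $\nu$, note that $\nu\lesssim1$ on $I$, by (A4) and $\int b=2$. Cut $I$ into $n^{o(1)}$ intervals $[x_j,x_{j+1}]$ of length at most $\tau$. On each of them, $G(x)=\eps^2+\int_{x_j}^x\nu^2$ satisfies $G\le\eps^2+4\omega$, and $\int_{x_j}^{x_{j+1}}\nu^2/G=\log(G(x_{j+1})/\eps^2)\lesssim1$. The Cauchy--Schwarz inequality completes the proof of \eqref{eq:theta}.

Let $\varrho$ be a smooth probability density supported in $(0,\tau)$, with $|\varrho|+|\varrho'|\lesssim1$. Put $TF(x)=\int F(x+t)\varrho(t)\,dt$. Then $\psi=\psi_0+\psi_1+\psi_2$, where $\psi_0=(T-1)^2\psi$, $\psi_1=-2(T-1)T\psi$ and $\psi_2=T^2\psi$. Since $\int\varrho'=0$,
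\[
\psi_0=\iint D\,\varrho(t)\varrho(t'),\qquad\psi_1'=2\iint D\,\varrho(t)\varrho'(t'),\qquad\psi_2''=\iint D\,\varrho'(t)\varrho'(t').
\]
Hence $|\psi_0|+|\psi_1'|+|\psi_2''|\lesssim\Theta$.

Finally, $\Lambda=(U+u)w/g$, where $w$ is decreasing and $1/C\le w\le R^L$ on $[1/R,y_0]$. So Lemma~\ref{lem:tails}(i) gives $\int_{1/R}^y\Lambda\lesssim N(y)$ for $y\in[1/R,y_0]$, and $\int_y^R\Lambda\lesssim N(y)$ for $y\in[y_0,R]$. By Fubini's theorem we obtain the Hardy inequality $\int_I|F-F(y_0)|\Lambda\lesssim\int_I|F'|N$. Apply it to $\psi_1$, to $\psi_2'$, and then to $\psi_2+cx$ with $c=-\psi_2'(y_0)$. The lemma follows with $c_0=\psi_1(y_0)+\psi_2(y_0)+cy_0$.
\end{proof}

\begin{lemma}\label{lem:stab}
Let $\eta=\eps+\sqrt\cD+|\int_I\delta\nu|+|\int_I\delta N|$. Then $\int_I(|\delta|+|\psi-c_0|)\Lambda\lesssim\eta$.
\end{lemma}

\begin{proof}
The function $z=\log(\tilde g/g)+e$ satisfies $z'=c+1/g-1/\tilde g$, and $|z|+|z'|\lesssim1$ on $I$. Let $F$ be the $C^1$ function that equals $\exp$ on $(-\infty,2L\log R]$ and is affine beyond. Both $F$ and $F'$ are $R^{2L}$-Lipschitz, so $|F(z)-\tilde g/g|+|F'(z)-\tilde g/g|\lesssim|e|$ on $I$. Put $\Delta=w\,(F(z)-1)$ on $I$. Using $w'=-w/g$, we get
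\begin{equation}\label{eq:Delta}
|\Delta-v\delta|\lesssim v|e|,\qquad|\Delta'-c\,v\tilde g|\lesssim v|e| .
\end{equation}
Extend $\Delta$ continuously by constants outside $I$. Since $|\Delta|\lesssim1$, the extension contributes a negligible amount to integrals against $u$ and $U$. By \eqref{eq:Delta} and Lemma~\ref{lem:affine},
\begin{equation}\label{eq:means}
\Big|\int\Delta U\Big|+\Big|\int\Delta u\Big|\lesssim\eta .
\end{equation}
Let $m(a)=\Psi(a)^{-1}\int_a^\infty\Psi$. By (A2), $m\le C$ everywhere and $1/m\lesssim1$ on $[0,R]$. Fubini's theorem gives
\[
\int\Delta U-m(0)\int\Delta u=\iint u(s)\Psi(a)\big(\Delta(s+a)-\Delta(s)\big)\,da\,ds=\int_I\Delta'\cdot\big(u\star(m\Psi)\big).
\]
With \eqref{eq:Delta} and \eqref{eq:means}, this yields $|c|\int_I\tilde gN\lesssim\eta$. Hence $|c|\lesssim\eta$, which proves the bound on $\psi-c_0$.

Now \eqref{eq:Delta} gives $\int|\Delta'|U\lesssim\eta$. By Lemma~\ref{lem:tails}(i), $\int|\Delta-\Delta(y_0)|(U+u)\lesssim\eta$. Together with \eqref{eq:means}, this gives $|\Delta(y_0)|\int(U+u)\lesssim\eta$. Therefore $\int|\Delta|(U+u)\lesssim\eta$, and \eqref{eq:Delta} gives the bound on $\delta$.
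\end{proof}

\subsection{Proof of Theorem \ref{th:upper}}

\textbf{The contrast.} On $\Omega$ we have $|\xi_{\tilde g}|\le R^C\tau\le1$. By \eqref{eq:p}, the measure $\ind_\Omega e^{-\xi_g/2}p(s,a)p(s',a')$ is invariant under the exchange of $a$ and $a'$. This exchange changes the sign of every $\xi_{\tilde g}$. Hence
\[
\E[\ell_n(\tilde g)-\ell_n(g)]=\E\Big[\ind_\Omega e^{-\xi_g/2}\Big(\cosh\frac{\xi_{\tilde g}-\xi_g}{2}-1\Big)\Big],
\]
which lies between two positive constant multiples of $\cD$. The summands of $\ell_n(\tilde g)-\ell_n(g)$ are bounded and have variance at most $C\cD$.

\medskip\noindent\textbf{Deviations.} The standard entropy bound for H\"older balls gives $\log|\cG_n|\lesssim\eps^{-1/\beta}=n\eps^2$. We apply Bernstein's inequality and a union bound. With probability at least $1-1/(2n)$, for all $\tilde g\in\cG_n$,
\begin{align}
&\cD/C-n^{o(1)}\eps^2\le\ell_n(\tilde g)-\ell_n(g)\le C\cD+n^{o(1)}\eps^2,\label{eq:dev1}\\
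&\Big|\hat N(F)-\int_IFN\Big|\lesssim\eps\qquad\text{for }F=\tilde g-x\text{ and }F=x^2-2x\tilde g,\label{eq:dev2}\\
&\Big|\hat\nu(F)-\int_IF\nu\Big|\lesssim\eps+h^{\beta-1}\int_I|\delta|\nu\qquad\text{for }F=\tilde g\text{ and }F=s^2\tilde g.\label{eq:dev3}
\end{align}
Let us detail \eqref{eq:dev3}. For $s\in I$, the function $p(s,\cdot)$ has $C^\beta([0,1])$-norm $\lesssim\nu(s)$, so the bias is $\lesssim h^\beta$. Write $\tilde g=g+\delta$. The term in $g$ needs no union bound, and its deviation is $\lesssim(nh)^{-1/2}=\eps$. The summands involving $\delta$ are $\lesssim1/h$ in absolute value and have variance $\lesssim h^{-1}\int_I|\delta|\nu$. Their deviation is therefore $\lesssim(\eps h^{\beta-1}\int_I|\delta|\nu)^{1/2}+\eps h^{\beta-1}$, which proves \eqref{eq:dev3}.

\medskip\noindent\textbf{Growth rate and asymmetry.} Consider a point of $\cG_n$ nearest to $g$. By \eqref{eq:cons} and \eqref{eq:dev1}--\eqref{eq:dev3}, its penalized contrast is at most $\ell_n(g)+n^{o(1)}\eps^2$. The same is then true of $\hat g$. Taking $\tilde g=\hat g$ in \eqref{eq:dev1}, we find
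\[
\cD+(\hat\nu(\hat g)-2)^2+\hat N(\hat g-x)^2\lesssim\eps^2 .
\]
By \eqref{eq:cons}, \eqref{eq:dev2} and \eqref{eq:dev3}, Lemma~\ref{lem:stab} applies with $\eta\lesssim\eps+h^{\beta-1}\int_I|\delta|\nu$. Since $h^{\beta-1}$ is a negative power of $n$, the last term can be absorbed:
\begin{equation}\label{eq:final}
\int_I(|\delta|+|\psi-c_0|)\Lambda\lesssim\eps .
\end{equation}
This is the bound on $\hat g$. The bound $|\hat V-V|\lesssim\eps$ follows from \eqref{eq:cons} and \eqref{eq:dev2}--\eqref{eq:final}.

\medskip\noindent\textbf{Division rate.} Let $P(a)=\int_Jp(s,a)\,ds$. On $[0,a_1+1]$ it has $C^\beta$-norm $\lesssim1$. It is bounded below there, since $b$ has mass at least $1$ on a fixed compact subset of $(0,\infty)$. Divide both sums in $\hat B$ by $n$, and replace $\hat g$ by a fixed $\tilde g\in\cG_n$. By Bernstein's inequality on a polynomially fine grid of values of $a$, with probability at least $1-1/(2n)$ both sums are within $n^{o(1)}\eps/h$ of their means, for all $\tilde g$ and all $a\le a_1$. Here the term in $K_h'$ needs no union bound over $\cG_n$.

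The mean of the denominator is within $n^{o(1)}\eps$ of $P(a)$. Since $\partial_ap=(\varphi_g'-B)p$, the mean of the numerator is
\[
\int K_h(a'-a)(BP)(a')\,da'+\int_J\int\psi'(s+a')p(s,a')K_h(a'-a)\,da'\,ds .
\]
The first term is within $n^{o(1)}h^{\beta-1}$ of $(BP)(a)$. After an integration by parts in $a'$, the absolute value of the second is
\[
\lesssim h^{-1}\sup_{a'\le a_1+1}\int_J|\psi(s+a')-c_0|\,p(s,a')\,ds .
\]
By \eqref{eq:harnack}, $p(s,a')\lesssim\nu(s+a')$ if $a'\le\tau$. If $a'>\tau$, then $p(s,a')\lesssim\int_0^\tau p(s+t,a'-t)\,dt\le N(s+a')$. So for $\tilde g=\hat g$ the second term is $\lesssim\eps/h=h^{\beta-1}$, by \eqref{eq:final}. \qed

\section{Optimality of the rates}\label{sec:lower}

\begin{theorem}\label{th:lower}
Let $\beta>1$. There is $L_0(\beta)$ with the following property. For $L\ge L_0(\beta)$ and $\alpha\in(0,1)$, there are $c>0$ and models $m_0,m_n\in\cM(\beta,L)$ such that, for all large $n$,
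\[
V_0=0,\qquad V_n\ge cn^{-\frac\beta{2\beta+1}},\qquad\int|g_n-g_0|\min(N_0,N_n)\ge cn^{-\frac\beta{2\beta+1}},\qquad|B_n(0)-B_0(0)|\ge cn^{-\frac{\beta-1}{2\beta+1}},
\]
and the laws of the two $n$-samples are at total variation distance at most $\alpha$.
\end{theorem}

Hence the two error probabilities of any test of $H_0$ against $V\ge cn^{-\beta/(2\beta+1)}$ add up to at least $1-\alpha$. By the two-point method \citep[Chapter 2]{Tsybakov09}, the three estimation exponents in Theorem~\ref{th:upper} are optimal as well.

The construction uses the linear trend that was excluded in Theorem~\ref{th:id}. This trend violates conservation of number, but a change of $B$ on $[0,h]$, too small to be detected, restores it. It then turns out that the new birth sizes are more dispersed than half the division sizes, in the convex order. Unequal division can account for this extra dispersion.

\subsection{The null model}

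Let $m_0$ have $g(x)=x$, $B=1$ and $\kappa=\delta_{1/2}$, so that $w(x)=1/x$. Let $u_0$ be the density of $W=\sum_{k\ge1}2^{-k}E_k$, where the $E_k$ are independent standard exponential variables. Since $W+E_0$ has the law of $2W$, the function $U_0=u_0\star e^{-\cdot}$ satisfies $U_0(2s)=u_0(s)/2$. This is \eqref{eq:bc} for $b_0=u_0/s$. Up to normalization, the density of $m_0$ is thus $p_0(s,a)=u_0(s)e^{-a}/(s+a)^2$. From $U_0'=u_0-U_0$ we get
\begin{equation}\label{eq:u0}
u_0'(s)=4u_0(2s)-2u_0(s),\qquad u_0(s)=2\,\Prb(s<W<2s).
\end{equation}
So $u_0$ is the classical equal-mitosis profile of \citet[Section 4.1]{Perthame07}. By \eqref{eq:u0}, $z\,\E W^{z-1}=2(1-2^{-z})\E W^z$. Letting $z\to0$, and taking the logarithmic derivative at $z=1$, we obtain
\begin{equation}\label{eq:moments}
\E W=1,\qquad\E W^{-1}=2\log2,\qquad\E[W\log W]-\E\log W=1-\log2 .
\end{equation}

Put $\br s=s+1/s$. We write $F=\cO(\eta)$ if $|F(s)|\le C\eta\br s^Cu_0(s)$ for all $s>0$, with $C$ independent of $n$. The next lemma is proved in Appendix~\ref{app:null}.

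\begin{lemma}\label{lem:null}
The function $e^{2s}u_0(s)$ is nondecreasing and bounded, and $\br W$ has moments of all orders. The functions $u_0(2\,\cdot)$ and $u_0'$ are $\cO(1)$. If $F=\cO(\eta)$ and $\int F=\int sF=0$, then $y\mapsto\int(s-y)_+F(s)\,ds$ is $\cO(\eta)$.
\end{lemma}

\subsection{A convex order inequality}

For real $\rho$ and $k_1$, let
\[
\cE_{\rho,k_1}(s)=2\rho\frac{u_0(2s)}s-(1+\rho)\frac{u_0(s)}s+(\log s+k_1)u_0(s).
\]
By \eqref{eq:moments},
\begin{equation}\label{eq:two}
\int\cE_{\rho,k_1}=2(\rho-1)\log2+\E\log W+k_1,\qquad\int s\,\cE_{\rho,k_1}=\E\log W-\log2+k_1 .
\end{equation}
Both integrals vanish exactly for $\rho=1/2$ and $k_1=\log2-\E\log W$. Let $\cE$ be the corresponding function. By Jensen's inequality, this value of $k_1$ is at least $\log2$.

\begin{lemma}\label{lem:convex}
The function $\Phi(y)=\int(s-y)_+\cE(s)\,ds=\int(y-s)_+\cE(s)\,ds$ satisfies $\Phi(y)\ge\br y^{-C}u_0(y)$ for all $y>0$.
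\end{lemma}

\begin{proof}
The second identity in \eqref{eq:u0} gives $\int F\cE=\E[H_F(W)]$, where
\[
H_F(W)=\frac{F(W/2)}W+\Big(\log W+k_1-\frac1{2W}\Big)F(W)-\int_{W/2}^W\frac{2F(s)}s\,ds .
\]

Let $y\ge1$ and $F=(\cdot-y)_+$. If $W\le y$, then $H_F=0$. If $z=W/y>1$, the inequality $2(z-1)\le(z+1)\log z$ shows that the integral is at most
\[
2y(z-1-\log z)\le(W-y)\log z\le(W-y)\log W .
\]
Hence $\Phi(y)\ge(\log2-\frac12)\E(W-y)_+\ge c\,u_0(y)$, by Lemma~\ref{lem:null}.

Let $y\le1$ and $F=(y-\cdot)_+$. If $W\ge2y$, then $H_F=0$. If $y<W<2y$, the integral is at most $2(y-W/2)^2/W\le(y-W/2)/W$, so $H_F\ge0$. If $W\le y$, we use $\log W+k_1\ge\log(2W)\ge1-1/(2W)$ and get
\[
H_F\ge\frac yW-\frac12+\Big(1-\frac1W\Big)(y-W)-(2y\log2-W)=\frac12-(2\log2-1)y\ge\frac1{10}.
\]
Thus $\Phi(y)\ge\Prb(W\le y)/10\ge u_0(y/2)/20$, and Lemma~\ref{lem:null} concludes.
\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}

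Let $h=n^{-1/(2\beta+1)}$ and $t=c_*h^\beta$, where $c_*\in(0,1]$ is chosen at the end.

\medskip\noindent\textbf{Step 1: the tilted rates.} Let $\chi$ be a smooth probability density on $[0,\infty)$ that vanishes on $[1,\infty)$, with $\chi(0)>0$. Put $\chi_h=\chi(\cdot/h)/h$. For $(\rho,k)$ in a fixed compact set, let $j(x)=x(\log x+k)$ and
\[
\tilde w(x)=\frac1{x(1+tj(x))},\qquad\tilde B=1+t-t\rho\chi_h,\qquad\tilde u(s)=u_0(s)e^{-ts-t\rho}.
\]
Define $\tilde v=-\tilde w'$, $\tilde g=\tilde w/\tilde v$, $\tilde b=\tilde u\tilde w$, and $\tilde f,\tilde d,\tilde p$ as in Section~\ref{sec:model}. For large $n$,
\begin{equation}\label{eq:gtilde}
\frac x{\tilde g(x)}=1+\frac{t(j(x)+x)}{1+tj(x)}\in[\tfrac12,3],\qquad\tilde B\in[\tfrac12,2].
\end{equation}
Moreover $e^{-tx}x^2\tilde v=e^{-tx}(1+2tj+tx)(1+tj)^{-2}=1+O(t^2\br x^C)$. Hence
\begin{equation}\label{eq:ratio}
\tilde p(s,a)/p_0(s,a)=1+O\big(t\ind_{a\le h}+t^2\br{s+a}^C\big).
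\end{equation}

Let $\mu(s)=4\tilde d(2s)$ be the flux of births that equal division would produce. We have
\[
(\tilde u\star\tilde f)(x)=e^{-tx}\Big[(1+t)U_0(x)-t\rho u_0(x)+O\Big(th\sup_{[x-h,x]}(u_0+|u_0'|)\Big)\Big].
\]
Since $t\le h$, Lemma~\ref{lem:null} gives
\begin{align*}
\mu&=\frac{u_0}s+t\Big[\frac{u_0}s-2\rho\frac{u_0(2s)}s-2(\log(2s)+k+1)u_0\Big]+\cO(th),\\
\tilde b&=\frac{u_0}s-t\Big[\rho\frac{u_0}s+(\log s+k+1)u_0\Big]+\cO(th).
\end{align*}
Thus $\cE_n:=(\tilde b-\mu)/t=\cE_{\rho,k_1}+\cO(h)$, with $k_1=k+1+2\log2$. The map $(\rho,k)\mapsto(\int\cE_n,\int s\cE_n)$ is continuous and within $O(h)$ of the invertible affine map \eqref{eq:two}. By Brouwer's theorem it has a zero within $O(h)$ of the zero of \eqref{eq:two}. We fix this value of $(\rho,k)$. Then $\cE_n=\cE+\cO(h)$. By Lemma~\ref{lem:null}, $\Phi_n(y)=\int(y-s)_+\cE_n(s)\,ds$ satisfies $\Phi_n=\Phi+\cO(h)$.

\medskip\noindent\textbf{Step 2: the kernel.} Let $\sigma=t^{1/3}$ and $\pi_\sigma(z)=e^{-|z|/\sigma}/(2\sigma)$. Put $G=\sigma(\Phi_n-\sigma^2\Phi_n'')$ on $\R$, where $\Phi_n=0$ on $\R_-$. Convolution with $\pi_\sigma$ inverts $1-\sigma^2\partial^2$, so
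\begin{equation}\label{eq:laplace}
\pi_\sigma\star G-G=\sigma^3\Phi_n''=\tilde b-\mu .
\end{equation}
Define $q=G/\mu$ on $\{\br y\le n^\zeta\}$, and $q=\sigma$ elsewhere. If $\zeta>0$ is small enough, Lemmas~\ref{lem:null} and~\ref{lem:convex} give
\begin{equation}\label{eq:q}
\sigma\br y^{-C}\le q(y)\le\min\big(\sigma\br y^C,\sigma^{1/2}\big)\qquad\text{for all }y>0 .
\end{equation}
Let a mother of size $2y$ have daughters of sizes $y+z$ and $y-z$. Here $z$ has the sub-probability density $q(y)\pi_\sigma(z)\ind_{|z|\le y/2}$, and $z=0$ with the remaining probability. This defines symmetric kernels $\kappa_x$ supported in $[1/4,3/4]$. They turn the division flux $\tilde d$ into the birth flux
\begin{equation}\label{eq:birth}
\big[1-q(s)(1-e^{-s/(2\sigma)})\big]\mu(s)+\int\mu(y)q(y)\pi_\sigma(s-y)\ind_{|s-y|\le y/2}\,dy .
\end{equation}
By \eqref{eq:laplace}, this differs from $\tilde b$ only through the two truncations. The region $\br y>n^\zeta$ has a negligible effect, because $\br W$ has all moments. Elsewhere the discarded mass of $\pi_\sigma$ is at most $\exp(-n^{-\zeta}/(2\sigma))$, which is negligible for $\zeta$ small. So the difference is negligible in $\mathcal B=L^1(s(1+s)\,ds)$.

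\medskip\noindent\textbf{Step 3: an exact stationary model.} Choose $\chi_0\in C_c^\infty(0,\infty)$ with $\E\chi_0(2W)\ne\E\chi_0(W)$. For $|z|\le1$, let $Q_{n,z}$ be the operator on $\mathcal B$ that maps $b$ to the right-hand side of \eqref{eq:bc}, computed with $w=\tilde we^{z\chi_0}$, $\tilde B$ and $(\kappa_x)$. Explicitly, with $x=s+a$,
\[
\int sF(s)\,Q_{n,z}b(s)\,ds=\iint sb(s)\tilde f(a)\frac{xw(x)}{sw(s)}\int2\theta F(\theta x)\,\kappa_x(d\theta)\,da\,ds .
\]
Let $Q_{0,z}$ be the same operator for $t=0$ and equal division. We have
\[
\Big|\log\frac{x\tilde w(x)}{s\tilde w(s)}\Big|\le Ct\log(1/t)(1+a),\qquad|\log(e^a\tilde f(a))|\le\frac{Ct}h+ta,\qquad\kappa_x(\{1/2\})\ge1-\sigma^{1/2}.
\]
Taking $|F(s)|\le1+s$, we see that $\|Q_{n,z}-Q_{0,z}\|\to0$, uniformly in $z$.

Acting on $sb(s)$, the operator $Q_{0,0}$ is the transition operator of the Markov chain $s\mapsto(s+E)/2$. This chain has the Lyapunov function $1+s$ and satisfies a minorization condition on every bounded set. By Harris' theorem \citep{HM11}, the powers of $Q_{0,0}$ converge geometrically, in operator norm, to a projection of rank one.

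An isolated simple eigenvalue and its projection are stable under perturbations of small norm, and depend analytically on an analytic parameter \citep[Chapters IV and VII]{Kato76}. So for $z$ in a fixed small disc and $n$ large, $Q_{n,z}$ has a simple eigenvalue $r_n(z)$ near $1$, with a uniform spectral gap. It is analytic in $z$ and real for real $z$. It converges uniformly to $r_0(z)$, and $r_0'(0)=\E[\chi_0(2W)-\chi_0(W)]\ne0$.

By Step 2, $Q_{n,0}\tilde b-\tilde b$ is negligible, and $\tilde b\to b_0$ in $\mathcal B$. Applying the spectral projection shows that $r_n(0)-1$ is negligible. Hence $r_n(z_n)=1$ for some negligible real $z_n$. Then $b_n=\lim_{l\to\infty}Q_{n,z_n}^l\tilde b$ is nonnegative and solves \eqref{eq:bc}. By the spectral gap, $b_n-\tilde b$ is negligible in $\mathcal B$.

The function $b_n$ is given by \eqref{eq:birth} with $\mu$ replaced by $\mu_n=4d_n(2\,\cdot)$. For bounded $y$ we have $\mu_n(y)\le Cy^{-1}\int_0^{2y}sb_n(s)\,ds$. Using this twice gives first $b_n(s)\le C/s$, and then $b_n\le C$, on bounded sets. So $b_n$ is integrable, and $b_n-\tilde b$ is also negligible in $L^1(ds)$. After normalizing $b_n$, we obtain a stationary model $m_n$ with $B_n=\tilde B$ and $1/g_n=1/\tilde g-z_n\chi_0'$.

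\medskip\noindent\textbf{Step 4: conclusion.} Conditions (A1)--(A3) hold uniformly in $n$, by \eqref{eq:gtilde} and $t\le h^\beta$. For (A4), let $R\geq2$ be arbitrary, $y\in I_{3R}$ and $0\le r\le1/(3R)$. The formula $d_n=w_n\cdot(u_n\star\tilde f)$ and \eqref{eq:gtilde} give $\mu_n(y+r)\ge c\mu_n(y)$. By \eqref{eq:q}, $q(y+r)\ge R^{-C}q(y)$. Shifting $s$ and $y$ by $r$ in \eqref{eq:birth} proves (A4). The same argument applies to $m_0$. So both models belong to $\cM(\beta,L)$ for $L\ge L_0(\beta)$.

On $[1,2]$, the functions $\mu_n$, $N_n$, $N_0$ and $q/\sigma$ are bounded below. Therefore
\[
V_n\ge c\sigma\int_{|z|\le1/2}z^2\pi_\sigma(z)\,dz\ge c't .
\]
On the same interval, $g_n(x)-x=-tx^2(\log x+k+1)+o(t)$. Also $|B_n(0)-1|\ge ct/h$. These are the three separations.

Finally, by \eqref{eq:ratio} and Step 3, the squared Hellinger distance between the two normalized densities is at most $C(t^2h+t^4)$, plus a negligible term. Since $nt^2h=c_*^2$ and $nt^4\to0$, the total variation distance between the $n$-samples is at most $Cc_*+o(1)$. It remains to choose $c_*$ small. \qed

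\section{Conclusion}

In the adder model, a snapshot of sizes and increments determines how cells grow, when they divide and whether they divide equally. The rates therefore need not be fitted under the null hypothesis before testing it. The increments matter. In the size-structured model with division rate $1$ and unknown growth rate, any positive continuous size density $N$ is stationary for any kernel: take $g(x)=2\,\Prb(\theta X\le x<X)/N(x)$.

Several questions remain open. Theorem~\ref{th:upper} applies to size-independent kernels, but we do not know whether its testing rate is optimal within that smaller class. Kernels whose support reaches $0$ and $1$, such as those simulated by \citet{Hoang25}, are covered by Theorem~\ref{th:id} but not by Theorem~\ref{th:upper}. Lastly, our procedure uses $\beta$ and $L$ and searches over a large net. An adaptive and computationally efficient version remains to be built.

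\appendix

\section{Tails of the stationary density}\label{app:tails}

\begin{proof}[Proof of Lemma \ref{lem:tails}]
Let $Y$ have density $f$. By (A2),
\begin{equation}\label{eq:resid}
\Psi(a+z)\le\Psi(a)\,e^{1-z/L}\qquad\text{for }a,z\ge0 .
\end{equation}
So we can choose $y_0\geq1$ such that $\E(s+Y)^2\le(1+1/L)s^2$ for $s\ge y_0$.

For $x\le y\le y_0$ we have $U(x)\le\int_0^yu\le U(y)/\Psi(y_0)$. This proves the first half of (i).

Let $y_0\le y<M$ and $F(s)=s^2\ind_{s>y}/w(s\wedge M)$. Since $F(s)/s^2$ is nondecreasing, (A3) gives $F(\theta x)+F((1-\theta)x)\le(1-1/L)F(x)$. The function $w(x)/w(x\wedge M)$ is nonincreasing. Hence \eqref{eq:bc} yields
\[
\int Fb\le\Big(1-\frac1L\Big)\int\frac{b(s)}{w(s\wedge M)}\,\E\big[(s+Y)^2\ind_{s+Y>y}\big]\,ds\le\Big(1-\frac1{L^2}\Big)\int Fb+Cy^2U(y).
\]
In the last step, for $s\le y$, we bounded the expectation by $Cy^2\Psi(y-s)$ using \eqref{eq:resid}. Since $\int Fb<\infty$, we get $\int Fb\le Cy^2U(y)$. Letting $M\to\infty$ gives $\int_y^\infty u\le CU(y)$. By \eqref{eq:resid}, $\int_y^\infty U\le C\int_y^\infty u+CU(y)$. This completes (i).

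By (i), $H(y)=\int_y^\infty(U+u)$ satisfies $H\le-CH'$ on $[y_0,\infty)$, and $H(y_0)\le CU(y_0)\le2C/w(y_0)$. This gives the exponential bound in (ii). For $y\le1$, (A3) and (A2) give
\[
\int_0^yb\le2\int_0^{Ly}d\le2\,\Prb(Y\le Ly)\int_0^{Ly}b\le Cy\int_0^{Ly}b .
\]
Iterating $\lfloor\log(1/y)/\log L\rfloor$ times proves the remaining bound.
\end{proof}

\section{Regularity of the null profile}\label{app:null}

\begin{proof}[Proof of Lemma \ref{lem:null}]
Since $W$ has the law of $(E_0+W)/2$, we have $e^{2s}u_0(s)=2\,\E[e^W\ind_{W<2s}]$. This is nondecreasing, and it is bounded because $\E e^W=\prod_{k\ge1}(1-2^{-k})^{-1}<\infty$. So $u_0$ is comparable to $e^{-2s}$ on $[1,\infty)$, which settles all the claims on that interval.

Let $s\le1$. Using $1-e^{-x}\ge e^{-1/x}$,
\[
e^2u_0(s)\ge\Prb(W\le s)\ge\prod_{k\ge1}\Prb\big(E_k\le(3/2)^ks/3\big)\ge e^{-6/s}.
\]
The density $u_0$ is log-concave, as a limit of convolutions of exponential densities. Hence
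\[
\frac{u_0'(s)}{u_0(s)}\le\frac2s\log\frac{u_0(s)}{u_0(s/2)}\le\frac C{s^2}.
\]
By \eqref{eq:u0}, it follows that $u_0(2\,\cdot)$ and $u_0'$ are $\cO(1)$.

Again by \eqref{eq:u0}, $u_0(s)\le2se^{2s}u_0(2s)$. Iterating $k$ times, for $s\le y\le1$,
\[
s^{-k}u_0(s)\le C_ku_0(2^ks)\le C_k'u_0(2^ky)\le\br y^{C_k''}u_0(y).
\]
So $W$ has all negative moments. If $F=\cO(\eta)$ has two vanishing moments, then $\int(s-y)_+F=\int_0^y(y-s)F$. The same estimate bounds this by $C\eta\br y^Cu_0(y)$ for $y\le1$.
\end{proof}

\end{document}
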